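\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newcommand{\N}{{\mathbf{N}}}
\newcommand{\C}{{\mathbf{C}}}
\newcommand{\R}{{\mathbf{R}}}
\newcommand{\E}{{\mathcal{E}}}
\newcommand{\gk}{{\mathfrak{k}}}
\newcommand{\gm}{{\mathfrak{m}}}
\newcommand{\one}{{\mathbf{1}}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}{Remark}[section]

\title{The cost of tracking up to phases for a non-resonant system of Schr\"odinger equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finitely many bilinear Schr\"odinger equations, with non-resonant transitions and bounded control operators, are driven by one scalar control. We ask how large this control must be if the first $N$ columns of the propagators are to follow a given curve, in modulus, with precision $\epsilon$. For a rotation between two of the first $N$ levels of one particle, the least $L^1$-norm has exact order $\epsilon^{-\gamma}$, where $\gamma$, when finite, is an integer given by a Lie algebraic recursion. These rotations are the worst case among Lipschitz curves acting on the first $N$ levels. If each level is coupled to finitely many others, the least duration under a fixed amplitude bound has exact order $\epsilon^{-\gamma-1}$, except for an isolated two-level transition. When the levels are $d$ couplings apart and the moduli of the couplings distinguish identical particles, $\gamma\le\max\{2,\lceil\log_2d\rceil\}$, whatever the number of particles. This bound is attained by particles in a square well.
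\end{abstract}

\section{Introduction}

\subsection{Physical context}

Consider $n$ non-interacting particles exposed to the same field $u$,
\begin{equation}\label{EQ_pde}
i\partial_t\psi_j=-\Delta\psi_j+V_j(x)\psi_j+u(t)W_j(x)\psi_j,\qquad 1\le j\le n.
\end{equation}
Some of them may be identical, and then differ only by the way $W_j$ in which they feel the field. Chambrion \cite{Ch} proved, under non-resonance and connectedness assumptions, that a single control makes the propagators of all the particles follow any prescribed curve, up to phases, with any precision $\epsilon$. For instance, one particle can be carried from a level $a$ to a level $b$ while the other particles, and any finite set of other levels, are at no time disturbed by more than $\epsilon$.

We ask for the price of the words ``at no time''. How do the $L^1$-norm and the duration of the control grow as $\epsilon$ tends to zero?

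The known constructions suggest large exponents. If $a$ and $b$ are $d$ couplings apart, a $d$-photon transition driven with amplitude $\epsilon$ takes a time of order $\epsilon^{-d}$. To single out one of $n$ identical particles, the Vandermonde argument of \cite{Ch}, like the polynomial method of \cite{LK}, uses brackets whose length grows with $n$. We show that the true exponent grows at most like $\log_2d$ and is bounded independently of $n$. The second fact comes from the phases. They are not tracked, so they may turn through large angles, and this is enough to separate all the particles.

Tracking up to phases grew out of the method of \cite{CMSB} and was extended to several inputs in \cite{BCS}. Estimates of the $L^1$-norm and of the time mostly concern the motion between two endpoints \cite{AC,BCCS,BCC,CM}. For example, a permutation of finitely many levels of one particle can be approximated with an $L^1$-norm independent of $\epsilon$ \cite[Theorem 2.13]{BCCS}. For tracking, an upper bound is stated in \cite[Section 4.3]{Ch} (see Remark \ref{REM_source}), and we know of no published lower bound that diverges as $\epsilon\to0$.

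The closest results belong to the theory of motion planning complexity \cite{Jean,JP,MP}, where the exponent is read from the length of the brackets needed to generate the velocity of the curve. That theory is finite dimensional, measures the precision with the sub-Riemannian distance, and assumes that the controlled vector fields alone are bracket generating. It does not apply to a single input.

\subsection{Mathematical framework}

Let the set of \emph{levels} $\Lambda$ be $\N=\{1,2,\dots\}$ or a finite initial segment of $\N$. The state space of each particle is $\ell^2(\Lambda)$, with canonical basis $(\phi_k)$. All our operators are direct sums $X=X_1\oplus\dots\oplus X_n$. We write $X_j(k,l)$ for the matrix entries of $X_j$, and $X(k,l)=(X_j(k,l))_j\in\C^n$. Products, quotients and moduli of vectors of $\C^n$ are taken componentwise, and $(\one_j)$ is the canonical basis of $\C^n$. For operators, $\|\cdot\|$ is the operator norm and $|\cdot|$ the Hilbert--Schmidt norm.

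For a piecewise constant real control $u$, let $\Phi$ be the propagator of
\begin{equation}\label{EQ_main}
\dot\Phi=(A+u(t)B)\Phi,\qquad\Phi(0)=I,
\end{equation}
where $A_j\phi_k=i\lambda_j(k)\phi_k$ with $\lambda_j(k)$ real. Two particles are \emph{identical} if they have the same $A_j$. A class of identical particles is a \emph{species}. Two levels $k\ne l$ are \emph{coupled} for particle $j$ if $B_j(k,l)\neq0$. We always assume the following.
\begin{itemize}
\item[(H1)] $B$ is bounded and skew-adjoint.
\item[(H2)] If $k,l$ are coupled for $j$, if $k',l'$ are coupled for $j'$, and if $\lambda_j(k)-\lambda_j(l)=\lambda_{j'}(k')-\lambda_{j'}(l')$, then $(k,l)=(k',l')$ and $j,j'$ are identical.
\end{itemize}
Condition (H2) is weaker than the rational independence of the spectra assumed in \cite{Ch}. For the duration we need one more condition, which is automatic in finite dimension.
\begin{itemize}
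\item[(H3)] Each level is coupled to finitely many levels.
\end{itemize}

Fix the number $N\ge2$ of tracked levels. A \emph{reference curve} is a Lipschitz curve $c:[0,1]\to U(N)^n$ with $c(0)=I$, extended by the identity on the levels above $N$. A control $u$ on $[0,T_u]$ \emph{tracks $c$ with precision $\epsilon$} if there is a continuous non-decreasing surjection $\sigma:[0,T_u]\to[0,1]$ such that
\begin{equation}\label{EQ_track}
\sum_{k\in\Lambda}\Big(|\Phi_j(t)(k,l)|-|c_j(\sigma(t))(k,l)|\Big)^2\le\epsilon^2
\qquad\text{for all $t$, all $j$ and all $l\le N$.}
\end{equation}
This is the tracking in modulus of \cite{Ch}, with the error of each column measured in the Hilbert norm. We do not prescribe the final phases. Let $L(c,\epsilon,\delta)$ and $T(c,\epsilon,\delta)$ be the infima of $\|u\|_{L^1}$ and of $T_u$ over such controls with $|u|\le\delta$, with $\inf\emptyset=+\infty$.

We now define the exponent. For $k\ne l$ and $z\in\C^n$, let $e_{kl}(z)$ be the operator with entry $z$ at $(k,l)$, entry $-\bar z$ at $(l,k)$, and no other non-zero entry. Let $D$ be the diagonal part of $B$. For a species $S$, let $B^S(k,l)$ be $B(k,l)$ with its components outside $S$ replaced by zero. The \emph{generators} are the non-zero operators among
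$$D,\qquad e_{kl}(\zeta B^S(k,l)),\quad\zeta\in\{1,i\}.$$
Let $K$ be the group of unitary operators whose entry $(k,l)$ vanishes whenever $k\ne l$ and $\min(k,l)\le N$, and let $\gk$ be the space of bounded skew-adjoint operators with the same property. An element of $K$ changes the phases of the tracked levels and acts arbitrarily on the others, so $Kc(s)$ and $c(s)$ cannot be told apart by (\ref{EQ_track}).

Let $\E_0$ be the real linear span of the generators. Define $\E_{r+1}$ as the smallest real vector space such that
\begin{equation}\label{EQ_flag}
\E_r+[\E_r,\E_r]\subset\E_{r+1}\qquad\text{and}\qquad[\E_r\cap\gk,\ \E_{r+1}]\subset\E_{r+1}.
\end{equation}
Thus one step allows a single round of brackets, but any number of brackets with the invisible directions already obtained. For distinct $a,b\le N$, set
$$\gamma_j(a,b)=\inf\{r\ge0:\ e_{ab}(\one_j)\in\E_r\}\in\{0,1,\dots,\infty\}.$$
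For a reference curve $c$, let $\gamma(c)$ be the largest $\gamma_j(a,b)$ such that $(c'c^{-1})_j(a,b)$ is not almost everywhere zero, and $\gamma(c)=0$ if there is none. The \emph{rotation}
$$c^{j,a,b}(s)=\exp\big(\tfrac\pi2\,s\,e_{ab}(\one_j)\big)$$
exchanges the levels $a$ and $b$ of particle $j$ and fixes everything else. It satisfies $\gamma(c^{j,a,b})=\gamma_j(a,b)$.

\subsection{Main results}

Fix $\delta_0>0$. The estimates below hold for all small $\epsilon$ and all $\delta\in(0,\delta_0]$. Their constants depend only on the system, $N$, $c$ and $\delta_0$, and $\asymp$ denotes a two-sided estimate.

\begin{theorem}\label{THE_cost}
Assume (H1) and (H2).
\begin{itemize}
\item[(i)] Every reference curve with $\gamma(c)<\infty$ satisfies $L(c,\epsilon,\delta)\le C\epsilon^{-\gamma(c)}$.
\item[(ii)] If $\gamma=\gamma_j(a,b)$ is finite, then $L(c^{j,a,b},\epsilon,\delta)\asymp\epsilon^{-\gamma}$. If it is infinite, then $\epsilon^\kappa L(c^{j,a,b},\epsilon,\delta)\to+\infty$ as $\epsilon\to0$, for every $\kappa$.
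\end{itemize}
\end{theorem}

\begin{theorem}\label{THE_time}
Assume (H1), (H2) and (H3).
\begin{itemize}
\item[(i)] The bound of Theorem \ref{THE_cost}(i) is achieved by a control of duration at most $C\epsilon^{-\gamma(c)}/\min(\epsilon,\delta)$.
\item[(ii)] Let $\gamma=\gamma_j(a,b)$ be finite. If $\gamma=0$, assume also that some pair $k,l$ with $l\le N$ is coupled for some particle $j'$, with $(j',\{k,l\})\ne(j,\{a,b\})$. Then
$$T(c^{j,a,b},\epsilon,\delta)\asymp\frac{\epsilon^{-\gamma}}{\min(\epsilon,\delta)}.$$
\end{itemize}
\end{theorem}

In particular, raising the amplitude bound from $\epsilon$ to $\delta_0$ saves no more than a constant factor in time.

The next result computes the exponent. Let $d_j$ be the distance in the graph of the pairs coupled for particle $j$. Let $d_j^*\le d_j$ be the distance obtained when all the levels above $N$ are merged into one vertex.

\begin{theorem}\label{THE_exponent}
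Let $a,b\le N$ be distinct, with $d=d_j(a,b)<\infty$, and let $\gamma=\gamma_j(a,b)$.
\begin{itemize}
\item[(i)] One always has $\gamma\ge\lceil\log_2d_j^*(a,b)\rceil$.
\item[(ii)] If no other particle is identical to $j$, then $\gamma\le\lceil\log_2d\rceil$.
\item[(iii)] Assume that for every $j'\ne j$ identical to $j$ there is $l\ne a$ with $|B_j(a,l)|\ne|B_{j'}(a,l)|$. Then $\gamma\le\max\{2,\lceil\log_2d\rceil\}$. If moreover $a$ and $b$ are joined in the graph of particle $j$ by a path whose inner levels all exceed $N$, then $\gamma\le2$.
\item[(iv)] Assume that all the particles are identical and that $B_{j'}=\beta_{j'}B_0$ for all $j'$, where $B_0$ has zero diagonal and the $\beta_{j'}$ are distinct and positive. If $n\ge3$, or if $n=2$ and the graph has no triangle, then $\gamma\ge2$.
\end{itemize}
\end{theorem}

The first assumption of (iii) follows from hypothesis (ii) of \cite[Theorem 1.1]{Ch}.

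\begin{cor}
Consider (\ref{EQ_pde}) on $(0,\pi)$ with Dirichlet conditions, $V_j=0$ and $W_j=\beta_j\cos x$, the $\beta_j$ being distinct and positive. For fixed $\delta$ and $a<b\le N$, the least $L^1$-norm and the least duration needed to track $c^{j,a,b}$ have exact orders $\epsilon^{-\gamma}$ and $\epsilon^{-\gamma-1}$, where
$$\gamma=\lceil\log_2(b-a)\rceil\ \text{ if }n=1,\qquad\gamma=\max\{2,\lceil\log_2(b-a)\rceil\}\ \text{ if }n\ge2.$$
\end{cor}

\begin{proof}
In the basis of the functions $\sin kx$, multiplication by $\cos x$ has zero diagonal and couples exactly the consecutive levels. Their gaps $2k+1$ are distinct, so (H1)--(H3) hold. The pair $N,N+1$ is coupled, and $d_j(a,b)=d_j^*(a,b)=b-a$. The three theorems apply.
\end{proof}

\subsection{Content of the paper}

Section \ref{SEC_galerkin} introduces the Galerkin approximations and the pulses that realize the generators. Section \ref{SEC_lie} contains the Lie group arguments: a construction, a matching obstruction whose constants do not depend on the dimension, and the proof of Theorem \ref{THE_exponent}. The upper bounds of Theorems \ref{THE_cost} and \ref{THE_time} are proved in Section \ref{SEC_upper}, and the lower bounds in Section \ref{SEC_lower}.

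\section{Galerkin approximations and elementary pulses}\label{SEC_galerkin}

\subsection{Structure of the spaces $\E_r$}

We have $e_{lk}(z)=e_{kl}(-\bar z)$. For distinct levels $k,l,q$ and diagonal skew-adjoint $\theta$,
\begin{align}
[e_{kl}(z),e_{lq}(w)]&=e_{kq}(zw),\label{EQ_br1}\\
[e_{kl}(z),e_{kl}(w)]&=2i\,\Im(\bar zw)\,(\phi_k\phi_k^*-\phi_l\phi_l^*),\label{EQ_br2}\\
[\theta,e_{kl}(z)]&=e_{kl}\big((\theta(k,k)-\theta(l,l))z\big).\label{EQ_br3}
\end{align}
All the $\E_r$ lie in the Lie algebra $\mathfrak f$ spanned by $D$ and the skew-adjoint operators with finitely many non-zero entries. Put $E_r(k,l)=\{z\in\C^n:e_{kl}(z)\in\E_r\}$.

\begin{prop}\label{PRO_graded}
Each $\E_r$ is spanned by diagonal operators and by planes $e_{kl}(\C z)$, where each $z$ is supported in one species. In particular $E_r(k,l)$ is a complex subspace of $\C^n$, and $X(k,l)\in E_r(k,l)$ for every $X\in\E_r$.
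\end{prop}

\begin{proof}
The space $\E_0$ has this form. By (\ref{EQ_br1})--(\ref{EQ_br3}), the form is preserved by sums and brackets of spaces. It is also preserved by intersection with $\gk$. The space $\E_{r+1}$ is an increasing union of spaces obtained from $\E_r$ by these operations.
\end{proof}

\subsection{Galerkin approximations}\label{SUB_galerkin}

For $m\ge N$, let $\Pi_m$ be the projection on the first $m$ levels. The Galerkin approximation of order $m$ replaces every operator $X$ by $\Pi_mX\Pi_m$. Since $\Pi_m$ commutes with $A$ and $\Pi_mB\Pi_m\to B$ strongly and boundedly, the Dyson series shows that, for a fixed control, each column of the Galerkin propagator converges to that of $\Phi$, uniformly on bounded time intervals.

When working at order $m$, we keep the names $A,B,\E_r,\gk$ for the truncated objects. They live in $\mathfrak g=\mathfrak u(m)^n$, which carries the real Hilbert--Schmidt scalar product, and $K$ then denotes $\exp\gk$. Every $\ad X$ is skew-symmetric on $\mathfrak g$. Let $\gm$ be the orthogonal complement of $\gk$, so that $[\gk,\gm]\subset\gm$. We have
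\begin{equation}\label{EQ_filtration}
\E_r=(\E_r\cap\gk)\oplus(\E_r\cap\gm),\qquad[\E_r,\E_r]\subset\E_{r+1},\qquad[\E_r\cap\gk,\E_s]\subset\E_s\ \text{ for }s>r.
\end{equation}
Indeed, each spanning operator in Proposition \ref{PRO_graded} either truncates to zero or commutes with $\Pi_m$, and its truncation lies in $\gk$ or in $\gm$. The same proposition shows that $\ad A$ preserves each $\E_r\cap\gm$. Finally $A\in\gk$ and $B\in\E_0$ at every order $m$.

\subsection{Elementary pulses}

Let $\Psi(t)=e^{-tA}\Phi(t)$. Its entries have the same moduli as those of $\Phi(t)$, and $\dot\Psi=u\widetilde B(t)\Psi$, where $\widetilde B(t)=e^{-tA}Be^{tA}$. In this subsection $X$ is a generator that commutes with $\Pi_m$. The first statement is the rotating wave approximation; compare \cite{Per}.

\begin{prop}\label{PRO_rwa}
For every real $s\ne0$ and all $\delta,\tau>0$, there is a control with $|u|\le\delta$, $\|u\|_{L^1}\le2|s|$ and $\|(\Psi(T_u)-e^{sX})\Pi_m\|\le\tau$.
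\end{prop}

\begin{proof}
If $X=D$, let $f=1$. If $X=e_{kl}(\zeta B^S(k,l))$, let $f(t)=2\Re(\zeta e^{i\omega t})$, where $\omega=\lambda_j(k)-\lambda_j(l)$ for $j\in S$. By (H2), which also forces $\omega\ne0$, the time average of $f\widetilde B$ is $X$, entry by entry. By dominated convergence in each column, $R(t)=\int_0^t(f\widetilde B-X)$ satisfies $\|R(t)\Pi_m\|=o(t)$.

Take $u=\mu f$ on $[0,s/\mu]$, where $\mu$ has the sign of $s$. Then
$$\frac d{dt}\big(\Psi^*e^{\mu tX}\Pi_m\big)=-\mu\,\Psi^*\dot R\,\Pi_me^{\mu tX}.$$
An integration by parts bounds the final error by $C(1+|s|)|\mu|\sup_{t\le s/\mu}\|R(t)\Pi_m\|$, which tends to zero with $\mu$. It remains to approximate $u$ in $L^1$ by a piecewise constant function bounded by $2|\mu|$.
\end{proof}

To control the duration we need pulses of fixed length that are accurate to any order, in the spirit of composite pulses \cite{BHC}.

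\begin{prop}\label{PRO_composite}
Assume (H3) and let $p\ge2$. There is a piecewise constant function $f$ on some interval $[0,T_f]$ such that the control $u=sf$ gives $\|(\Psi(T_f)-e^{sX})\Pi_m\|\le C|s|^p$ for all $|s|\le1$.
\end{prop}

\begin{proof}
It is enough to match the Taylor coefficients in $s$ of order less than $p$. By (H3), those of $\Psi(T_f)\Pi_m$ involve a finite set of levels, independent of $f$. We may therefore work in a Galerkin approximation of large order. There $X$, being an average of multiples of the $\widetilde B(t)$, lies in their linear span.

Treat $s$ as an indeterminate with $s^p=0$. Let $\mathcal N$ be the connected Lie group whose Lie algebra is generated by the $s\widetilde B(t)$, $t\ge0$. It contains $e^{sX}$ and the truncated Dyson series of every control $sf$. By the theorems of Chow and Krener \cite[Chapters 5 and 8]{AS}, the maps
$$(y_1,\dots,y_q)\mapsto\exp\big(y_qs\widetilde B(t_q)\big)\cdots\exp\big(y_1s\widetilde B(t_1)\big)$$
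together cover $\mathcal N$, and one of them has a regular point. By appending factors, we get one that takes the value $e^{sX}$ at a regular point. This property survives any perturbation, with values in $\mathcal N$, that is $C^1$-small near that point.

Since $\widetilde B$ is almost periodic, we may thus assume $t_1<\dots<t_q$. We may then replace the $i$-th factor by the propagator corresponding to $f=y_i/\tau$ on $[t_i,t_i+\tau]$, with $\tau$ small. Setting $f=0$ elsewhere gives the result.
\end{proof}

\section{Tracking modulo the invisible group}\label{SEC_lie}

\subsection{Small moves}

A \emph{word} is a finite sequence of \emph{letters} $e^{sX}$, where $X$ is a generator and $s\in\R$. Its \emph{partial products} are the products of its first letters, later letters acting on the left, and its \emph{value} is the product of all of them.

We say that $\xi\in\mathfrak f$ is \emph{$r$-accessible} if there are a constant $C$ and a finite set of generators with which one can write, for every $\eta\in(0,1]$, a word such that:
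\begin{itemize}
\item it has at most $C\eta^{-r}$ letters, each with $|s|\le C\eta$;
\item all its partial products are within $C\eta$ of $K$ in operator norm;
\item its value is within $C\eta^2$ of $I+\eta\xi$.
\end{itemize}

\begin{prop}\label{PRO_words}
Every element of $\E_r$ is $r$-accessible.
\end{prop}

The proof has one operation for each inclusion in (\ref{EQ_flag}). The first is a nested group commutator, a standard device found for instance in the Solovay--Kitaev algorithm \cite{DN}. The second is a conjugation by a large invisible motion. It is akin to the use of light shifts to address trapped ions \cite{SD}.

\begin{proof}
Being within $O(\eta)$ of the group $K$ is preserved by inverses and by products of a bounded number of unitary factors. Concatenating two words realizes a sum. Reading a word backwards with opposite signs inverts its value, and realizes $-\xi$. Replacing $\eta$ by $\lambda\eta$ realizes $\lambda\xi$ for $0<\lambda\le1$. Hence the $r$-accessible elements form a vector space $\mathcal A_r$. Clearly $\mathcal A_r\subset\mathcal A_{r+1}$ and $\E_0\subset\mathcal A_0$. Assume that $\E_r\subset\mathcal A_r$.

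Let $\xi,\xi'\in\E_r$, and let $g,g'$ be the values of their words. Then
$$gg'g^{-1}g'^{-1}=I+[g-I,g'-I]\,g^{-1}g'^{-1}=I+\eta^2[\xi,\xi']+O(\eta^3).$$
Repeat the corresponding word $\lfloor1/\eta\rfloor$ times. The value is $I+\eta[\xi,\xi']+O(\eta^2)$. After each repetition the product is $I+O(\eta)$, so all partial products are within $O(\eta)$ of $K$. Thus $[\xi,\xi']\in\mathcal A_{r+1}$.

Now let $\theta\in\E_r\cap\gk$ and $\xi\in\mathcal A_{r+1}$, with words of values $g$ and $g'$. For $q\le1/\eta$ we have $g^q=e^{q\eta\theta}+O(\eta)$, and $e^{q\eta\theta}\in K$. So $\lfloor1/\eta\rfloor$ repetitions of the word of $\theta$ use $O(\eta^{-r-1})$ letters, stay within $O(\eta)$ of $K$, and have a value $h=e^\theta+O(\eta)$. Since
$$hg'h^{-1}=I+h(g'-I)h^{-1}=I+\eta\,e^\theta\xi e^{-\theta}+O(\eta^2),$$
we get $e^\theta\xi e^{-\theta}\in\mathcal A_{r+1}$. The same holds with $t\theta$ in place of $\theta$. The curve $t\mapsto e^{t\theta}\xi e^{-t\theta}$ spans a finite dimensional subspace of $\mathfrak f$, so its derivative $[\theta,\xi]$ belongs to $\mathcal A_{r+1}$. By (\ref{EQ_flag}), $\E_{r+1}\subset\mathcal A_{r+1}$.
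\end{proof}

\subsection{An almost conserved quantity}

For a unitary operator $g$ and levels $k\ne l$ with $l\le N$, put
$$\varrho(g)^2=\sum_{j=1}^n\sum_{l'\le N}\big(1-|g_j(l',l')|^2\big),\qquad z_{kl}(g)=\frac{g(k,l)}{g(l,l)}\in\C^n.$$
The number $\varrho(g)$ measures the distance from $g$ to $K$, and $z_{kl}(g)$ is defined as soon as $\varrho(g)<1$. The next statement is the key to the lower bounds. It is set in a Galerkin approximation, and its constants do not depend on the order $m$.

\begin{prop}\label{PRO_key}
Let $\kappa\ge1$. There are $\rho_0,C>0$, depending only on $\kappa,n,N$, with the following property. Let $0<\rho\le\rho_0$, and let $g:[0,T]\to U(m)^n$ satisfy $g(0)=I$, $\varrho(g(t))\le\rho$ for all $t$, and
$$\dot g=(F+X_0+\dots+X_\kappa)g$$
with bounded measurable coefficients in $\mathfrak g$. Assume that
\begin{itemize}
\item $F(t)\in\gk$, and $\ad F(t)$ preserves every $\E_r\cap\gm$;
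\item $X_r(t)\in\E_r$ for $r<\kappa$, and $\|X_r(t)\|\le\rho^r\nu(t)$ for $r\le\kappa$.
\end{itemize}
Then, for distinct $a,b\le N$,
$$\dist\big(z_{ab}(g(T)),E_{\kappa-1}(a,b)\big)\le C\rho^2+C\rho^\kappa\int_0^T\nu(t)\,dt.$$
\end{prop}

The size of $F$ plays no role in this estimate.

\begin{proof}
In this proof we replace $\E_r$ by $\mathfrak g$ for $r\ge\kappa$, which preserves (\ref{EQ_filtration}). Let $\mathcal V_r$ be the orthogonal complement of $\E_{r-1}$ in $\E_r$, with $\E_{-1}=0$, and let $P_r$ be the orthogonal projection on $\mathcal V_r$. Each $P_r$ preserves $\gk$ and $\gm$. All indices run from $0$ to $\kappa$.

\emph{Step 1: coordinates of the second kind.} For $x\in\gm$, write $x_s=P_sx$ and $p(x)=e^{x_0}e^{x_1}\cdots e^{x_\kappa}$. The entries of $g$ outside the block pattern of $K$ form a matrix of Hilbert--Schmidt norm at most $\sqrt2\rho$. Hence the polar factor $h_0\in K$ of the block diagonal part of $g$ satisfies $|g-h_0|\le C\rho$.

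The map $x+\theta\mapsto\log(p(x)e^\theta)$ on $\gm\oplus\gk$ is a power series whose linear term is the identity. Since $|\cdot|$ is submultiplicative, its nonlinear part is $\frac12$-Lipschitz on a ball whose radius depends only on $\kappa$. Inverting it at $\log(gh_0^{-1})$ gives
$$g=p(x)h,\qquad x\in\gm,\quad|x|\le C\rho,\quad h\in K.$$
Here $x$ and $h$ are smooth functions of $g$, and $x=0$ at time $0$.

\emph{Step 2: the equation in these coordinates.} Let
$$J_s=e^{\ad x_0}\cdots e^{\ad x_{s-1}}\int_0^1e^{\tau\ad x_s}\,d\tau.$$
Then $\dot pp^{-1}=\sum_sJ_s\dot x_s$ and, by telescoping, $pYp^{-1}=Y+\sum_sJ_s[x_s,Y]$ for every $Y$. Define $\omega\in\gk$ by $\dot hh^{-1}=F+\omega$. The equation of $g$ becomes
\begin{equation}\label{EQ_coord}
\sum_rX_r=\omega+\sum_sJ_s\big(\dot x_s+[x_s,F+\omega]\big).
\end{equation}
Split $X_r=X_r'+X_r''$ along $\gk\oplus\gm$. Both parts lie in $\E_r$. We have $\|X'_r\|\le\rho^r\nu$, and $|X_r''|\le\sqrt{2nN}\,\rho^r\nu$ because $X''_r$ is carried by $N$ rows and $N$ columns of each particle. Set
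$$\theta_r=P_r\Big(\omega-\sum_qX_q'\Big),\qquad\omega_r=X_r'+\theta_r,\qquad y_s=\dot x_s+\Big[x_s,\,F+\sum_{r\le s-2}\omega_r\Big].$$
Then $\omega_r\in\E_r\cap\gk$ and $\omega=\sum_r\omega_r$. The skew-symmetric maps $\ad F$ and $\ad\omega_r$, $r\le s-2$, preserve both $\E_{s-1}\cap\gm$ and $\E_s\cap\gm$. Therefore $y_s\in\mathcal V_s\cap\gm$. Equation (\ref{EQ_coord}) now reads
\begin{equation}\label{EQ_triangular}
\sum_q(\theta_q+y_q)=\sum_rX_r''-\sum_s(J_s-I)y_s-\sum_r\sum_{s\le r+1}J_s[x_s,\omega_r].
\end{equation}

\emph{Step 3: a triangular estimate.} For $r\ge s$, each of $\ad x_0,\dots,\ad x_s$ maps $\E_r$ into $\E_{r+1}$ and has norm $O(\rho)$. Expanding $J_s$ in a power series, we get
\begin{equation}\label{EQ_J}
|P_q(J_s-I)Y|\le C\rho^{\max(1,q-r)}|Y|\qquad\text{for }Y\in\E_r,\ r\ge s.
\end{equation}
For $s\le r+1$, the bracket $[x_s,\omega_r]$ lies in $\E_{r+1}$. This follows from the second property in (\ref{EQ_filtration}) if $s\le r$, and from the third if $s=r+1$. Its Hilbert--Schmidt norm is at most $C\rho\|\omega_r\|$. So (\ref{EQ_J}) gives
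$$|P_qJ_s[x_s,\omega_r]|\le C\rho^{\max(1,q-r)}\big(\rho^r\nu+|\theta_r|\big).$$
Let $\mu_q=\rho^{-q}|\theta_q+y_q|$ and $\mu=\sum_q\mu_q$. Recall that $\theta_q$ and $y_q$ are orthogonal. Applying $P_q$ to (\ref{EQ_triangular}), and using $P_qX_r''=0$ for $r<q$, we obtain
$$\mu_q\le C\nu+C\sum_{r<q}\mu_r+C\rho\mu.$$
By induction on $q$, $\mu_q\le C(\nu+\rho\mu)$. If $\rho_0$ is small, then $\mu\le C\nu$, and so $|y_\kappa|\le C\rho^\kappa\nu$.

\emph{Step 4: conclusion.} The vector $x_\kappa$ may rotate quickly, but its norm is almost conserved. Indeed $x_\kappa$ is orthogonal to every $[x_\kappa,Y]$, so $\frac d{dt}|x_\kappa|^2=2\langle x_\kappa,y_\kappa\rangle$. Hence $|x_\kappa(T)|\le C\rho^\kappa\int_0^T\nu$.

Since $b\le N$, the factor $h$ only multiplies the column $b$ of each particle by a phase. Thus $z_{ab}(g)=z_{ab}(p(x))=x(a,b)+O(\rho^2)$. Finally $x-x_\kappa\in\E_{\kappa-1}$, so its entry $(a,b)$ lies in $E_{\kappa-1}(a,b)$.
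\end{proof}

\subsection{Computation of the exponent}

\begin{proof}[Proof of Theorem \ref{THE_exponent}]
(i) Call \emph{width} of $X$ the supremum of $d_j^*(k,l)$ over the non-zero entries $X_j(k,l)$. Generators have width at most $1$, and elements of $\gk$ have width $0$. The width of a bracket is at most the sum of the widths. By (\ref{EQ_flag}), elements of $\E_r$ have width at most $2^r$.

(ii) Let $S$ be the species of $j$. If $k_0,\dots,k_q$ are distinct levels and $1\le q\le2^r$, then
$$B^S(k_0,k_1)\cdots B^S(k_{q-1},k_q)\in E_r(k_0,k_q).$$
This follows by induction on $r$, cutting the path into two halves and using (\ref{EQ_br1}). Take a shortest path from $a$ to $b$. We find that, for $2^r\ge d$, the space $E_r(a,b)$ contains a vector $z$ supported in $S$ with $z_j\ne0$. This proves (ii).

(iii) Let $r\ge2$, and let $z\in E_r(a,b)$ be supported in $S$ with $z_j\ne0$. Given $j'\in S\setminus\{j\}$, take $l$ as in the assumption and put $w=B^S(a,l)$. By (\ref{EQ_br2}),
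$$i|w|^2(\phi_a\phi_a^*-\phi_l\phi_l^*)\in\E_1\cap\gk.$$
By (\ref{EQ_flag}) and (\ref{EQ_br3}), the complex space $E_r(a,b)$ is stable under multiplication by $|w|^2$. So it contains $(|w|^2-|w_{j'}|^2)z$. This operation cancels the component $j'$, keeps the component $j$ non-zero, and does not enlarge the support. Repeating it for every $j'$, with the same $r$, gives $\one_j\in E_r(a,b)$. Together with the proof of (ii), this yields the first claim.

For the second, let $a,k_1,\dots,k_q,b$ be a simple path with all $k_i>N$. We may assume $q\ge1$. The generators of the edges $k_ik_{i+1}$ lie in $\E_0\cap\gk$, so the product of the couplings from $a$ to $k_q$ belongs to $E_1(a,k_q)$. One more bracket gives a vector $z$ as above with $r=2$.

(iv) Here $D=0$, so the elements of $\E_0\cap\gk$ involve only levels above $N$. A bracket with one of them has a zero entry at $(a,b)$. Hence $E_1(a,b)\subset\C\beta+\C\beta^2$, where $\beta=(\beta_{j'})_{j'}$. A non-zero vector of this space has at most one zero component, so it is not $\one_j$ if $n\ge3$. If there is no triangle, $a$ and $b$ cannot be both adjacent and joined by a path of length two. Then $E_1(a,b)$ lies in $\C\beta$ or in $\C\beta^2$, which settles the case $n=2$.
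\end{proof}

\begin{rem}
The second inclusion in (\ref{EQ_flag}) changes the answer. Without it, in the setting of (iv), the entries obtained after $r$ steps would be polynomials in $\beta$ of degree at most $2^r$ with no constant term. At least $\log_2n$ steps would then be needed to isolate one particle. With it, two steps suffice for adjacent levels.
\end{rem}

\section{Tracking in infinite dimension: the upper bounds}\label{SEC_upper}

We prove part (i) of Theorems \ref{THE_cost} and \ref{THE_time}. Let $r=\gamma(c)$.

\subsection{A word that follows the curve}

Multiplying $c$ on the left by a diagonal unitary curve changes neither the moduli of its entries nor those of the off-diagonal entries of $c'c^{-1}$. We may thus assume that $c'c^{-1}$ has zero diagonal. It is then a combination, with bounded real coefficients, of finitely many operators $\xi_\alpha$ of the form $e_{ab}(\one_j)$ or $e_{ab}(i\one_j)$, all in $\E_r$. If there are none, $u=0$ tracks $c$.

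Let $\eta$ be the inverse of a large integer, and $s_q=q\eta$. For some $M>0$ independent of $\eta$,
$$c(s_{q+1})c(s_q)^{-1}=I+\eta\sum_\alpha\mu_{q,\alpha}\xi_\alpha+O(\eta^2),\qquad|\mu_{q,\alpha}|\le M.$$
For each $\alpha$, take the word given by Proposition \ref{PRO_words} for $\xi_\alpha$ with parameter $(\mu_{q,\alpha}+2M)\eta$, followed by the inverse of the word with parameter $2M\eta$. Both parameters are comparable to $\eta$. Concatenating over $\alpha$ gives a word with $O(\eta^{-r})$ letters and value $c(s_{q+1})c(s_q)^{-1}+O(\eta^2)$, uniformly in $q$. We call it the $q$-th stage.

Now concatenate the $1/\eta$ stages. The resulting word has $O(\eta^{-r-1})$ letters $e^{sX}$, with $|s|\le C\eta$ and with $X$ in a finite set independent of $\eta$. Each partial product in the $q$-th stage has the form
\begin{equation}\label{EQ_partial}
h\,c(s_q)+O(\eta),\qquad h\in K.
\end{equation}
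The first $N$ columns of $h\,c(s_q)$ and of $c(s_q)$ have the same moduli.

\subsection{Estimates of the $L^1$-norm and of the duration}

Fix $m\ge N$ such that all the generators used commute with $\Pi_m$. We realize the letters one after the other. Before the letter $e^{sX}$, we wait with $u=0$ until a time $t$ at which $e^{tA}$ commutes with $X$. This takes at most one period of the transition concerned. A pulse started at such a time approximates $e^{sX}$ on the range of $\Pi_m$ as well as if it were started at time zero. Since the letters preserve this range, the total error is at most the sum of the errors of the pulses.

Under (H1) and (H2), use Proposition \ref{PRO_rwa} with $\tau=\eta^{r+2}$. The total error is $O(\eta)$. During one pulse, $\Psi$ moves by at most $2\|B\||s|=O(\eta)$. Let $\sigma$ increase from $s_q$ to $s_{q+1}$ during the $q$-th stage. By (\ref{EQ_partial}), the control tracks $c$ with precision $C\eta$, and its $L^1$-norm is $O(\eta^{-r})$. Taking $\eta$ comparable to $\epsilon$, with $C\eta\le\epsilon$, proves Theorem \ref{THE_cost}(i).

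Under (H3), use instead Proposition \ref{PRO_composite} with $p=r+2$. First cut each letter into $\lceil C'\eta/\delta\rceil$ equal letters, with $C'$ so large that all amplitudes are at most $\delta$. Each original letter is then realized with error $O(\eta^{r+2})$, with $L^1$-norm $O(\eta)$, and in time $O(1+\eta/\delta)$. The precision and the $L^1$-norm are bounded as before, and the duration is $O(\eta^{-r-1}+\eta^{-r}/\delta)$. This proves Theorem \ref{THE_time}(i).

\section{To track at a lower cost is impossible}\label{SEC_lower}

\subsection{The price of a small displacement}

Let $V(t)=\Phi(t)\Phi(t_0)^{-1}$, where $|u|\le\delta_0$. Assume that $\varrho(V(t))\le\rho$ on $[t_0,t_1]$, with $\rho$ small. For $l\le N$ we then have $V_j\phi_l=V_j(l,l)\phi_l+O(\rho)$. Differentiating the quotient $z_{kl}(V)$ gives, for each fixed $k\ne l$,
\begin{equation}\label{EQ_witness}
z_{kl}(V)=O(\rho),\qquad\frac d{dt}z_{kl}(V)=u\,B(k,l)+O(\rho).
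\end{equation}
The same holds in the Galerkin approximations of order $m\ge\max(k,N)$, uniformly in $m$.

\begin{prop}\label{PRO_local}
Let $\kappa\ge1$, let $a,b\le N$ be distinct, and set
$$Z=\dist\big(z_{ab}(V(t_1)),E_{\kappa-1}(a,b)\big).$$
For $\rho$ small enough,
\begin{equation}\label{EQ_local_cost}
Z\le C\rho^2+C\rho^\kappa\int_{t_0}^{t_1}|u|.
\end{equation}
If (H3) holds, then also
\begin{equation}\label{EQ_local_time}
Z\le C\rho^2+C\rho^{\kappa+1}(t_1-t_0).
\end{equation}
\end{prop}

\begin{proof}
By Section \ref{SUB_galerkin}, it is enough to prove both estimates in the Galerkin approximations of large order, with constants independent of $m$. Estimate (\ref{EQ_local_cost}) is Proposition \ref{PRO_key} with $F=A$, $X_0=uB$ and the other $X_r$ equal to zero.

For (\ref{EQ_local_time}) we use a localized form of Goh's transformation \cite{Goh}. If no tracked level is coupled to another level, then $V(a,b)=0$ and there is nothing to prove. Otherwise choose $j$, $l\le N$ and $k\ne l$ with $B_j(k,l)\ne0$, and let $v=\Re\big(z_{kl}(V)_j/B_j(k,l)\big)$. By (\ref{EQ_witness}),
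$$v(t_0)=0,\qquad|v|+|u-\dot v|\le C\rho.$$

Call \emph{depth} of a level its distance to $\{1,\dots,N\}$ in the graph of the pairs coupled for at least one particle. Write $B=G+B'$, where $B'$ consists of the off-diagonal entries between two levels of depth at least $\kappa+2$. Both $G$ and $B'$ lie in $\E_0$. By (H3), $G-D$ has finitely many non-zero entries and does not depend on $m$ for large $m$. Hence $\|G\|$, $\|B'\|$ and $\|[G,A]\|$ are bounded uniformly in $m$.

The curve $g=e^{-vG}V$ starts at $I$, satisfies $\varrho(g)\le C\rho$, and
$$\dot gg^{-1}=(u-\dot v)G+e^{-v\ad G}A+u\,e^{-v\ad G}B'.$$
We write the right-hand side as $F+X_0+\dots+X_\kappa$, where
\begin{gather*}
F=A+u\sum_{r=0}^\kappa\frac{(-v)^r}{r!}(\ad G)^rB',\qquad X_0=(u-\dot v)G-v[G,A],\\
X_r=\frac{(-v)^{r+1}}{(r+1)!}(\ad G)^{r}[G,A]\quad\text{for }0<r<\kappa,
\end{gather*}
and $X_\kappa$ collects the tails of the two exponential series. Since $[G,A]\in\E_0$, we have $X_r\in\E_r$ for $r<\kappa$. Moreover $\|X_r\|\le C\rho^{r+1}$ for all $r\le\kappa$.

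We check the hypothesis on $F$. For $r\le\kappa$, the operator $Y_r=(\ad G)^rB'$ involves only levels of depth at least $\kappa+2-r\ge2$. So it lies in $\gk$ and commutes with $\E_0\cap\gm$, whose elements involve only depths $0$ and $1$. In particular it commutes with the $\gm$-component of $G$. By induction, $Y_r$ is an iterated bracket of elements of $\E_0\cap\gk$. By (\ref{EQ_filtration}), $\ad Y_r$ preserves $\E_s\cap\gm$ for $s\ge1$ as well.

Proposition \ref{PRO_key}, applied with $C\rho$ in place of $\rho$ and with $\nu=O(\rho)$, gives (\ref{EQ_local_time}) for $g$. It also holds for $V$, because
$$z_{ab}(g)=z_{ab}(V)-vG(a,b)+O(\rho^2)$$
and $G(a,b)\in E_0(a,b)\subset E_{\kappa-1}(a,b)$.
\end{proof}

\subsection{Proof of the lower bounds}

Let $u$ track $c^{j,a,b}$ with precision $\epsilon$, with $|u|\le\delta$. Divide the tracked levels of each particle into blocks: $\{a,b\}$ is a block of particle $j$, and all other blocks are single levels. Let $Q$ be the projection on one block. By (\ref{EQ_track}), $|(I-Q)\Phi(t)Q|\le\sqrt2\epsilon$. Since $\Phi(t)$ is unitary and $Q$ has finite rank, $Q\Phi(t)(I-Q)$ has the same Hilbert--Schmidt norm. Hence $\|[Q,\Phi(t)]\|\le\sqrt2\epsilon$, and every $V=\Phi(t)\Phi(t')^{-1}$ satisfies
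\begin{equation}\label{EQ_blocks}
\|[Q,V]\|\le3\epsilon,\qquad\varrho(V)\le C\big(\epsilon+|V_j(a,b)|\big).
\end{equation}
For the second inequality, we use that the row $a$ and the column $b$ of $V_j$ are unit vectors.

Fix $M\ge1$, to be chosen below independently of $\epsilon$. Let $t_0=0$, and let $t_{q+1}$ be the first time after $t_q$, if any, at which $V=\Phi(t)\Phi(t_q)^{-1}$ satisfies $|V_j(a,b)|=M\epsilon$. We call $[t_q,t_{q+1}]$ a \emph{piece}. On each piece, and on the interval that remains after the last one, (\ref{EQ_blocks}) gives $\varrho(V)\le CM\epsilon$. So $|\Phi_j(t)(a,a)|$ varies there by at most $CM\epsilon$. This modulus starts at $1$ and ends at most at $\epsilon$. For small $\epsilon$, there are therefore at least $1/(CM\epsilon)$ pieces.

\emph{The case $\gamma\ge1$.} Let $\kappa$ be an integer with $1\le\kappa\le\gamma$. Then $\alpha=\dist(\one_j,E_{\kappa-1}(a,b))$ is positive. At the end of a piece, the component $j$ of $z_{ab}(V)$ has modulus at least $M\epsilon$. By (\ref{EQ_blocks}), the other components have modulus at most $4\epsilon$. Since $E_{\kappa-1}(a,b)$ is a complex subspace,
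$$Z\ge(\alpha M-4\sqrt n)\epsilon\ge\epsilon$$
if $M$ is large enough. Apply Proposition \ref{PRO_local} with $\rho=CM\epsilon$. For small $\epsilon$, each piece carries an $L^1$-norm at least $\epsilon^{1-\kappa}/C$ and, under (H3), lasts at least $\epsilon^{-\kappa}/C$. Summing over the pieces,
\begin{equation}\label{EQ_final}
\|u\|_{L^1}\ge\epsilon^{-\kappa}/C\qquad\text{and, under (H3),}\qquad T_u\ge\epsilon^{-\kappa-1}/C.
\end{equation}

\emph{The case $\gamma=0$.} We prove (\ref{EQ_final}) with $\kappa=0$. The first inequality holds because $|\Phi_j(t)(a,a)|$ has speed at most $\|B\||u|$. For the second, take $j',k,l$ as in Theorem \ref{THE_time}(ii). The level $k$ is outside the block of $l$ for particle $j'$, so $|z_{kl}(V)_{j'}|\le4\epsilon$. On a piece of length $\tau$, (\ref{EQ_witness}) gives $|\int u|\le C\epsilon+CM\epsilon\tau$. Applied to the pair $a,b$, it then gives
$$M\epsilon\le C\epsilon+CM\epsilon\tau,$$
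with $C$ independent of $M$. For $M\ge2C$, each piece lasts at least $1/(2C)$, as required.

In all cases $T_u\ge\|u\|_{L^1}/\delta$. With (\ref{EQ_final}) and the upper bounds of Section \ref{SEC_upper}, this completes the proofs of Theorems \ref{THE_cost} and \ref{THE_time}. \qed

\begin{rem}\label{REM_source}
The lower bounds use neither the continuity nor the monotonicity of $\sigma$. They need only that the moduli stay close to those of some point of the curve, and end close to those of its endpoint. If $a,b$ are coupled for two identical particles, then $\gamma_j(a,b)\ge1$ for each of them. So an estimate of $\|u\|_{L^1}$ by the length of the curve, such as the one in \cite[Section 4.3]{Ch}, cannot then hold uniformly in $\epsilon$. On the other hand, if the particles are of different species and all pairs of tracked levels are coupled for each of them, every reference curve has a bounded cost.
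\end{rem}

\begin{rem}
We have determined the exact order for the rotations, and hence the worst order over all reference curves. For a general curve we prove only the upper bounds: the moduli do not determine a unitary matrix, and $\gamma(c)$ is not claimed to be optimal for each $c$.
\end{rem}

\end{document}
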